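# Minimax Learning of Sparse Changes in High-Dimensional Gaussian Graphical Models with Sparse Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the difference of two $p$-dimensional Gaussian precision matrices can be estimated from $n$ samples of each model. The DIFFEE estimator of Wang, Sekhon and Qi has entrywise error $O(\kappa^2\sqrt{\log p/n})$ when the covariance rows lie in an $\ell_q$ ball and the precision matrices have $\ell_\infty$ operator norm at most $\kappa$. We propose DIFFOPS, which estimates <u>DIFF</u>erential networks through <u>O</u>rdered <u>P</u>artial <u>S</u>ums. For well-conditioned models, at the sample size required by the analysis of DIFFEE, its error is $O(\sqrt{\log p/n})$ with no factor of $\kappa$. We bound its error for all values of the parameters, and we prove a lower bound that matches up to constants in a polynomial high-dimensional regime. For $\ell_q$ balls of arbitrary fixed radius, the condition on $\kappa$ can be removed without loss in the rate exactly when $q\le1/2$.

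## 1 Introduction

Many studies ask how a network differs between two conditions, such as brain connectivity in patients and in controls. The difference may have few edges even when each network has many.

We observe $n_c$ samples from $N_p(\mu_c,\Sigma_c^*)$ and $n_d$ samples from $N_p(\mu_d,\Sigma_d^*)$, all independent. These Gaussian graphical models (GGMs) have precision matrices $\Omega_c^*=(\Sigma_c^*)^{-1}$ and $\Omega_d^*=(\Sigma_d^*)^{-1}$. The target is the differential network
$$\Delta^*=\Omega_d^*-\Omega_c^*. \tag{1.1}$$
Throughout, $n=\min(n_c,n_d)\le p$ and $\varepsilon=\sqrt{\log p/n}$.

Wang, Sekhon and Qi [16] introduced the closed-form estimator DIFFEE for this problem. Their main result (Theorem 2.1 with Corollary 2.2) gives an entrywise error bound that does not grow with the number of changes, and the resulting Frobenius and $\ell_1$ bounds. It assumes that every covariance row satisfies $\sum_j|\Sigma_{ij}^*|^q\le c_0$ and that every precision row has $\ell_1$ norm at most $\kappa$. Their proof gives entrywise error $O(\kappa^2\varepsilon)$, provided that $\kappa c_0\varepsilon^{1-q}$ is small.

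When the eigenvalues are bounded, two other results apply to these models. They give errors $O(\kappa\varepsilon)$ [13] and $O(c_0\varepsilon^{1-q})$ [2, 4]. To our knowledge, the smaller of the two is the best available bound that holds for any number of changes. We show that the error can be reduced to $\varepsilon$ plus their *product*, and we identify the exact rate. Our contributions are as follows.

- **New estimator:** DIFFOPS estimates covariance–vector products directly and adapts the truncation level to each row and each vector. (Section 2.3)
- **Cost:** It takes $O(p^3\log n)$ operations, within a logarithmic factor of DIFFEE. (Section 2.4)
- **Convergence rate:** At the sample size used in [16], the factor $\kappa^2$ disappears from all three error bounds. For fixed $c_0$ and $q\le1/2$, no bound on $\kappa$ is needed. (Section 2.5)
- **Optimality:** The entrywise rate is minimax, logarithms included, in the regime of Theorem 2.3. DIFFEE itself can be polynomially worse, and the boundary $q=1/2$ is sharp. (Sections 2.5 and 3)

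## 2 Method

We ask the following question: *what is the best entrywise accuracy allowed by the assumptions of DIFFEE, and can it be reached by simple thresholding operations?* We first recall DIFFEE and its competitors, then construct DIFFOPS and state its guarantees.

*Notations:* The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $|||A|||_\infty=\max_i\sum_j|A_{ij}|$. The vector $u_A$ is the restriction of $u$ to an index set $A$. Soft-thresholding is $S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, applied entrywise. We write $x\wedge y=\min(x,y)$ and set $0^0=0$. Constants $C$ may change between lines. In upper bounds they depend only on the eigenvalue bound $M$ of Section 2.5.

### 2.1 Background: The Elementary Estimator for Sparse Changes

An elementary estimator [17] soft-thresholds a *proxy backward mapping*, which is a substitute for the maximum likelihood estimate that remains defined when $p>n$. DIFFEE is
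$$S_{\lambda_n}\big([S_v(\widehat\Sigma_d)]^{-1}-[S_v(\widehat\Sigma_c)]^{-1}\big), \tag{2.1}$$
where $\widehat\Sigma_c,\widehat\Sigma_d$ are the sample covariances and $v$ is a constant multiple of $\varepsilon$. Later work on changing Markov random fields uses the same proxy [7, 12].

Its weakness is bias. Thresholding deletes many small covariances, and inversion can add their effects together in one precision entry.

### 2.2 Previous Guarantees for Change Estimation

**Thresholded covariance:** The thresholded covariance and its inverse have spectral error $O(c_0\varepsilon^{1-q})$ when this quantity is small [2, 4, 14]. This rate is minimax in spectral norm [4], and it also bounds the entrywise error.

**Nodewise regression:** Ren, Sun, Zhang and Zhou [13, Theorem 3] obtain entrywise error $O(\varepsilon+s\varepsilon^2)$ for a well-conditioned precision matrix when $s\varepsilon^2$ is small. Here $s=\max_i\sum_j(1\wedge|\Omega_{ij}^*|/\varepsilon)$. Since $s\le\kappa/\varepsilon$, this gives $O(\kappa\varepsilon)$. Their rate is optimal on their class, which does not require sparse covariances.

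**Direct estimators:** The entrywise guarantees for Diff-CLIME [20] and the D-trace estimator [18] require incoherence or irrepresentability. Cai and Zhang [3, Theorem 4.1] obtain Frobenius error $O(\sqrt k\,\varepsilon)$ for $k$ changes between well-conditioned models, assuming $k\lesssim n/\log p$ and bounded $\|\Delta^*\|_F$. See [19] for minimax bounds on another class and [9] for debiased D-trace inference under further sparsity conditions. These methods do not need sparse covariances, and they can be preferable when $k$ is small.

### 2.3 Proposed Method: DIFFOPS

Consider one population, with covariance $\Sigma$ and precision $\Omega$. For a standard basis vector $e$, the column $\Omega e$ solves $\Sigma u=e$. An iterative solver needs only products $\Sigma u$, so we estimate these products.

**(1) Ordered partial sums:** Let $\widehat\Sigma'$ and $\widehat\Sigma$ be independent sample covariances, each built from $N$ centered observations. For row $i$, order the indices $j$ by decreasing $|\widehat\Sigma'_{ij}|$, and let $A_l$ contain the first $l$ indices. Set
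$$y_l=\sum_{j\in A_l}\widehat\Sigma_{ij}u_j,\qquad r_l=a\sqrt{\frac{\log p}{N}}\,\|u_{A_l}\|_2,$$
where $a$ is the constant of Lemma A.1. Starting from $z_0=0$, compute
$$z_l=z_{l-1}+S_{r_l}(y_l-z_{l-1}),\qquad l=1,\dots,p. \tag{2.2}$$
Our estimate $\mathcal P(u)$ of $\Sigma u$ has $i$th coordinate $z_p$.

Each step moves the current value to the nearest point of the confidence interval $[y_l-r_l,y_l+r_l]$. This follows the adaptation principle of Lepski [11] and Goldenshluger and Nemirovski [8]. That a linear functional of a sparse vector calls for a lower threshold than the vector itself is known from Collier, Comminges and Tsybakov [5].

**(2) Proxy backward mapping:** Let $\Pi_1$ and $\Pi_2$ be the Euclidean projections onto $\{\|u\|_1\le\kappa\}$ and $\{\|u\|_2\le M\}$. Put $T=\lceil M^2\log(1/\varepsilon)\rceil$. For each $e$, start from $u^{(T)}=0$ and iterate
$$u^{(t-1)}=\Pi_2\Pi_1\Big(u^{(t)}-\tfrac1M\big(\mathcal P_t(u^{(t)})-e\big)\Big),\qquad t=T,\dots,1. \tag{2.3}$$
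The map $\mathcal P_t$ uses two fresh batches of size $N_t=\lfloor n/(16t^2)\rfloor$, so the last rounds receive the most data. This is projected gradient descent (cf. [1]) with the gradient estimated by (2.2).

Collect the vectors $u^{(0)}$ as the columns of $U$. Using the sample covariance $\widehat\Sigma_0$ of a fresh batch of size $\lfloor n/4\rfloor$, apply the debiasing formula of Janková and van de Geer [10]:
$$B=U+U^\top-U^\top\widehat\Sigma_0U. \tag{2.4}$$

**(3) Closed-form final step:** With $B_c$ and $B_d$ computed from the two populations, return
$$\widehat\Delta=S_{\lambda_n}(B_d-B_c). \tag{2.5}$$

**Algorithm 1 (DIFFOPS).** The inputs are the two samples, $M$, $\kappa$ and $\lambda_n$.

1. In each population, form $\lfloor n/2\rfloor$ centered observations $(x_{2i}-x_{2i-1})/\sqrt2$.
2. Divide them into the disjoint batches above. Their total size is at most $n/4+\sum_t n/(8t^2)<n/2$.
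3. Compute $B_c$ and $B_d$ by (2.2)–(2.4).
4. Output (2.5).

### 2.4 Analysis of Computational Complexity

The sample covariances cost $O(np^2)$ in total. Each round then involves three operations:

1. Sorting the rows of $\widehat\Sigma'$, which costs $O(p^2\log p)$.
2. Evaluating $\mathcal P_t$ on $p$ vectors, which costs $O(p^3)$ with running sums.
3. Projecting these vectors, which costs $O(p^2\log p)$ [6].

There are $O(\log n)$ rounds, so the total is $O(p^3\log n)$, compared with $O(p^3)$ for DIFFEE. Trying another value of $\lambda_n$ costs $O(p^2)$ for both methods. The proxy $B$ does not use $q$, $c_0$ or the number of changes.

### 2.5 Statistical Guarantees of DIFFOPS

Let $M\ge2$, $0\le q<1$ and $c_0,\kappa\ge1$. Write $\mathcal G$ for the class of pairs of models that satisfy the following conditions. The last three apply to both populations.

**(C-Sparsity):** $\Delta^*$ has at most $k$ nonzero entries.

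**(C-Eigen):** The eigenvalues of $\Sigma^*$ lie in $[1/M,M]$.

**(C-Sparse-$\Sigma$):** $\max_i\sum_j|\Sigma^*_{ij}|^q\le c_0$.

**(C-MinInf-$\Sigma$):** $|||\Omega^*|||_\infty\le\kappa$.

The parameters $k,c_0,\kappa$ may grow with $n$ and $p$. Under (C-Eigen), taking $\kappa=M\sqrt p$ removes (C-MinInf-$\Sigma$), and taking $c_0=Mp$ removes (C-Sparse-$\Sigma$).

The bound in [16] is written with a factor $\kappa_1/\kappa_2$. Its proof uses both $\kappa_1$ and $1/\kappa_2$ as bounds on $|||\Omega^*|||_\infty$, so we quote the factor as $\kappa^2$. When $c_0$, $\kappa$ and the variances are bounded, the conditions of [16] imply (C-Eigen). When $c_0$ or $\kappa$ grows, our comparisons hold $M$ fixed.

Define $\delta_0=c_0n^{-(1-q)/2}$ and $L=\log(\mathrm e+\kappa\varepsilon/\delta_0)$, and set
$$w^2=\min\Big\{\varepsilon^2,\ \frac Ln+\frac{\varepsilon^2}{\kappa^2}+\varepsilon^3\Big\},\qquad \delta=c_0w^{1-q}. \tag{2.6}$$
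The level $w$ is the effective covariance threshold, and $\delta$ bounds the $\ell_1$ mass of a row below that level. Note that
$$\max\{n^{-1/2},\ \varepsilon/\kappa,\ \varepsilon^{3/2}\}\le w\le\varepsilon. \tag{2.7}$$
Our rate is
$$\psi=\varepsilon+(\delta\wedge1)(\delta\wedge\kappa\varepsilon\wedge1). \tag{2.8}$$

**Theorem 2.1.** *There is a constant $C_1$, depending only on $M$, with the following property. Suppose that $p\ge n\ge C_1\log p$, $p\ge 3$ and $\lambda_n\ge C_1\psi$. For every pair in $\mathcal G$, with probability at least $1-1/p$, the support of $\widehat\Delta$ is contained in that of $\Delta^*$, and*
$$\|\widehat\Delta-\Delta^*\|_\infty\le2\lambda_n,\qquad \|\widehat\Delta-\Delta^*\|_F\le2\sqrt k\,\lambda_n,\qquad \|\widehat\Delta-\Delta^*\|_1\le2k\lambda_n.$$

*Proof.* See Section A.3. □

**Corollary 2.2.** *The rate satisfies*
$$\psi\le\varepsilon\Big(1+\min\big\{\kappa,\ \kappa c_0\varepsilon^{1-q},\ c_0^2\varepsilon^{1-2q}\big\}\Big). \tag{2.9}$$
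*With $\lambda_n=C_1\psi$, the three errors in Theorem 2.1 are therefore $O(\varepsilon)$, $O(\sqrt k\,\varepsilon)$ and $O(k\varepsilon)$ in each of these cases:*

1. *$\kappa c_0\varepsilon^{1-q}=O(1)$, as the proof in [16] requires, however large $\kappa$ is.*
2. *$c_0=O(\varepsilon^{q-1/2})$, without (C-MinInf-$\Sigma$). This includes every fixed $c_0$ when $q\le1/2$.*

*Proof.* Insert $w\le\varepsilon$ into (2.8). □

Table 1 compares the bounds. For example, take $q=0$ and $c_0=\kappa=\varepsilon^{-1/2}$. The best earlier bound is then $\varepsilon^{1/2}$, and ours is $\varepsilon$.

**Table 1:** Entrywise error bounds on $\mathcal G$, up to constants.

| DIFFEE [16] | Spectral bound [2, 4] | Nodewise [13] | DIFFOPS |
|---|---|---|---|
| $\kappa^2\varepsilon$ | $c_0\varepsilon^{1-q}$ | $\kappa\varepsilon$ | $\psi\le\varepsilon+(c_0\varepsilon^{1-q}\wedge1)(c_0\varepsilon^{1-q}\wedge\kappa\varepsilon)$ |

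The next theorem shows that $\psi$ cannot be improved.

**Theorem 2.3.** *Fix $\nu>0$ and $A\ge4$. Suppose that $n^4\le p\le n^A$, $k\ge n^3$, $\kappa\ge2$ and $c_0\ge n^\nu$. There is $c=c(\nu,A)>0$ such that, for all large $n$,*
$$\inf_{\widetilde\Delta}\ \sup_{\mathcal G}\ \mathbb P\big(\|\widetilde\Delta-\Delta^*\|_\infty\ge c\psi\big)\ge\tfrac14,$$
*where the infimum is over all estimators. For fixed $q<1/2$, the same holds for every $c_0\ge2$, with $c=c(q,A)$.*

*Proof.* See Section A.5. □

As an illustration, let each covariance row have at most $s$ nonzero entries, so that $q=0$ and $c_0=s$. Suppose that $2\le s\le\sqrt n$ and $\sqrt{\log p}\le\kappa\le M\sqrt p$. In the regime of Theorem 2.3 we have $nw^2\asymp L$, and the minimax rate is
$$\sqrt{\frac{\log p}{n}}+\min\Big\{1,\ \frac{s^2}{n}\log\Big(1+\frac{\kappa\sqrt{\log p}}{s}\Big)\Big\}. \tag{2.10}$$

## 3 Comparisons on Two Graph Models

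The comparisons in this section are analytical; we report no simulations. The first shows that the loss of DIFFEE is a property of the estimator, which no sharper analysis can remove. The second shows that the boundary $q=1/2$ is sharp.

**Model 1: a hub with weakly correlated neighbors.** Let $m=\lfloor\varepsilon^{-2/3}\rfloor$. Join a hub to $m$ vertices with weight $1/(4\sqrt m)$, and join every two of those vertices with weight $\varepsilon$. Let $W$ be the weighted adjacency matrix, and set $\Sigma_c^*=I$ and $\Sigma_d^*=I-W$.

**Proposition 3.1.** *Let $v=a'\varepsilon$ for a fixed $a'\ge2$, and let $\varepsilon$ be small enough. In Model 1, whenever both sample covariances are within $v/2$ of the truth entrywise, DIFFEE has entrywise error at least $\varepsilon^{1/3}/20$ for every $\lambda_n\ge0$. DIFFOPS has error $O(\varepsilon)$ with probability at least $1-1/p$.*

The event in this proposition is the one on which DIFFEE is analyzed in [16]. It has high probability when $a'$ is large.

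**Model 2: a tree with hidden neighbors.** Both covariance graphs contain the same tree. In one population, extra vertices at unknown positions are weakly joined to random sets of leaves. Each extra vertex is undetectable, but the tree adds their effects together in the precision entry of the root. Section A.4 gives the construction, which also proves Theorem 2.3.

**Proposition 3.2.** *Fix $q\in(1/2,1)$, $c_0\ge6$ and $A\ge4$. Let $\kappa=M\sqrt p$, $n^4\le p\le n^A$ and $k\ge n^3$. For large $n$, every estimator has entrywise error at least*
$$c\,n^{-(1-q)-3/\log(c_0-4)}$$
*with probability at least $1/4$ on some pair in $\mathcal G$, where $c>0$ is absolute. For a large enough constant $c_0$, this exceeds $\varepsilon$ by a power of $n$.*

*Proofs.* See Section A.6. □

## 4 Conclusion

For well-conditioned models, DIFFOPS removes the operator-norm factor from the guarantee of DIFFEE at a logarithmic cost in time. It attains the minimax entrywise rate in the regime of Theorem 2.3.

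Our lower bounds concern entrywise loss and require $p\ge n^4$ and $k\ge n^3$. We do not claim optimality for smaller $p$ or $k$. For bounded $c_0$ and $q>1/2$, the exponents in our upper and lower bounds differ by $O(1/\log c_0)$.

## A Appendix of Method

### A.1 Useful lemmas

We use Bernstein's inequality and Gaussian concentration [15]. The latter states that if $\zeta$ is a centered Gaussian vector with covariance at most $\sigma^2I$ and $f$ is $1$-Lipschitz, then $\mathbb P(f(\zeta)>\mathbb Ef(\zeta)+x)\le\exp(-x^2/(2\sigma^2))$.

**Lemma A.1.** *Let $\Sigma$ satisfy (C-Eigen), and let $\widehat\Sigma$ be the second-moment matrix of $N$ independent $N_p(0,\Sigma)$ vectors. Put $E=\widehat\Sigma-\Sigma$, $\bar\varepsilon=\sqrt{\log p/N}$ and $a=C_0M$, where $C_0\ge1$ is a large absolute constant. Suppose that $a\bar\varepsilon\le M$. Fix vectors $x,y$, an index $j$, and levels $\tau_i\ge\bar w>0$. Then (i) holds with probability at least $1-p^{-6}$, and each of (ii) and (iii) holds with probability at least $1-2p^{-6}$:*

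*(i) $|x^\top Ey|\le a\bar\varepsilon\|x\|_2\|y\|_2$.*

*(ii) $\sum_i|x_iE_{ij}|\le C\big(N^{-1/2}\|x\|_1+\bar\varepsilon\|x\|_2\big)$.*

*(iii) $\#\{i:|E_{ij}|\ge8M\tau_i\}\le C\big(\sum_i \mathrm e^{-4N\tau_i^2}+\bar\varepsilon^2/\bar w^2\big)$.*

*Proof.* The variable $x^\top Ey$ is an average of $N$ independent centered variables with sub-exponential norm $O(M\|x\|_2\|y\|_2)$. Since $\bar\varepsilon\le1$, Bernstein's inequality gives (i).

Regress each observation on its $j$th coordinate. This writes the $j$th column of $E$ as
$$E_{\cdot j}=E_{jj}\,\Sigma_{\cdot j}/\Sigma_{jj}+\zeta.$$
Given the $j$th coordinates of all observations, $\zeta$ is centered Gaussian with covariance at most $\widehat\Sigma_{jj}\Sigma/N$.

On the event $|E_{jj}|\le a\bar\varepsilon$, the first term has Euclidean norm at most $C\bar\varepsilon$, and the covariance of $\zeta$ is at most $2M^2I/N$. Hence, for any fixed $1$-Lipschitz $f$, with probability at least $1-2p^{-6}$,
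$$f(E_{\cdot j})\le\mathbb E_\zeta f(\zeta)+C\bar\varepsilon.$$

For (ii), apply this to $\sum_i|x_iz_i|$, which is $\|x\|_2$-Lipschitz in $z$.

For (iii), apply it to
$$f(z)=\Big(\sum_i\min\big\{1,\ (|z_i|/(4M\tau_i)-1)_+\big\}^2\Big)^{1/2}.$$
This function is $(1/\bar w)$-Lipschitz, and the count in (iii) is at most $f(E_{\cdot j})^2$. Moreover,
$$(\mathbb E_\zeta f)^2\le\sum_i\mathbb P_\zeta(|\zeta_i|>4M\tau_i)\le2\sum_i\mathrm e^{-4N\tau_i^2}.\qquad\square$$

**Lemma A.2** (Schur test)**.** *Let $W$ be symmetric with nonnegative entries. Suppose that $W\phi\le\phi/2$ entrywise for a vector $\phi$ with entries in $[m^{-1/2},1]$. Then $I-W$ has eigenvalues in $[1/2,3/2]$. Its inverse is $\sum_{l\ge0}W^l$, which has nonnegative entries and $i$th row sum at most $2\sqrt m\,\phi_i$.*

*Proof.* The matrix $\operatorname{diag}(\phi)^{-1}W\operatorname{diag}(\phi)$ has row sums at most $1/2$, so $W$ has spectral radius at most $1/2$. The row sums are bounded by using $\mathbf 1\le\sqrt m\,\phi$ and $\sum_lW^l\phi\le2\phi$. □

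### A.2 Error of the ordered partial sums

**Lemma A.3.** *Let $\Sigma$ satisfy (C-Eigen) and (C-Sparse-$\Sigma$). Let $\mathcal P$ use batches of size $N\le n$, put $\sigma=\sqrt{n/N}$, and suppose that $a\sigma\varepsilon\le M$ and $p\ge4$. Fix $u$ with $\|u\|_1\le\kappa$ and $\|u\|_2\le M$. With probability at least $1-2p^{-4}$, the error $\xi=\mathcal P(u)-\Sigma u$ satisfies*
$$\|\xi\|_\infty\le C\sigma\varepsilon,\qquad\text{and, if }\delta\le1,\qquad\|\xi\|_2^2\le C\sigma^2\psi.$$

*Proof.* Write $\bar\varepsilon=\sigma\varepsilon$, $\bar w=\sigma w$ and $\bar\delta=\sigma\delta$. Then $N\bar w^2=nw^2\ge1$ and $c_0\bar w^{1-q}\le\bar\delta$.

**Step 1: an oracle inequality for each row.** Condition on $\widehat\Sigma'$, and apply Lemma A.1(i) to all $p^2$ partial sums. In row $i$, each true sum $y_l^*=\sum_{j\in A_l}\Sigma_{ij}u_j$ then lies in $[y_l-r_l,y_l+r_l]$.

Since $z_l$ is the projection of $z_{l-1}$ onto this interval,
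$$|z_l-y_l^*|\le\min\big\{2r_l,\ |z_{l-1}-y_{l-1}^*|+|y_l^*-y_{l-1}^*|\big\}.$$
Use the first bound at one index $l$ and the second at every later index. This gives
$$|\xi_i|\le\min_{0\le l\le p}\Big\{2a\bar\varepsilon\|u_{A_l}\|_2+\sum_{j\notin A_l}|\Sigma_{ij}u_j|\Big\}. \tag{A.1}$$
The choice $l=p$ proves the bound on $\|\xi\|_\infty$.

**Step 2: a level for each row.** Define
$$R_i(\tau)=\sum_j|u_j|\,(|\Sigma_{ij}|\wedge\tau).$$
The symmetric matrix with entries $|\Sigma_{ij}|\wedge\bar w$ has row sums at most $c_0\bar w^{1-q}\le\bar\delta$. Its spectral norm is therefore at most $\bar\delta$, and
$$\sum_iR_i(\bar w)^2\le M^2\bar\delta^2,\qquad\sum_iR_i(\bar w)\le\bar\delta\|u\|_1. \tag{A.2}$$

If $R_i(\bar w)=0$, then $\xi_i=0$ by (A.1) with $l=0$, and we omit this row. For every other row, let $\tau_i$ be the smallest $\tau\ge\bar w$ such that
$$R_i(\tau)\ge\bar\varepsilon\,\mathrm e^{-2N\tau^2}.$$
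These levels are deterministic. By continuity, equality holds at $\tau_i$ whenever $\tau_i>\bar w$.

We have $R_i(\tau_i)\le(\tau_i/\bar w)R_i(\bar w)$ and $\tau_i/\bar w\le\sqrt N\tau_i\le \mathrm e^{N\tau_i^2}$. Thus
$$\bar\varepsilon^2\mathrm e^{-4N\tau_i^2}\le\bar\varepsilon\,\mathrm e^{-2N\tau_i^2}R_i(\tau_i)\le\bar\varepsilon\,\mathrm e^{-nw^2}R_i(\bar w). \tag{A.3}$$

**Step 3: the error at that level.** Put $E'=\widehat\Sigma'-\Sigma$ and
$$G_i=\{j:|\widehat\Sigma'_{ij}|>16M\tau_i\},\quad J_i=\{j:|\Sigma_{ij}|>\bar w\},\quad F_i=\{j:|E'_{ij}|\ge8M\tau_i\}.$$
The set $G_i$ is one of the sets $A_l$ for row $i$, and $G_i\subseteq J_i\cup F_i$. For $j\notin G_i$,
$$|\Sigma_{ij}|\le(|\Sigma_{ij}|\wedge16M\tau_i)+|E'_{ij}|\,\mathbf 1\{j\in J_i\}.$$

Apply Lemma A.1(ii) to row $i$ of $E'$ and the vector $u_{J_i}$. Note that $N^{-1/2}\|u_{J_i}\|_1\le\bar w\|u_{J_i}\|_1\le R_i(\tau_i)$. Inserting $G_i$ into (A.1), and also using $|\xi_i|\le C\bar\varepsilon$, we obtain
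$$|\xi_i|\le C\Big(\big(R_i(\tau_i)\wedge\bar\varepsilon\big)+\bar\varepsilon\|u_{J_i}\|_2+\bar\varepsilon\|u_{F_i}\|_2\Big). \tag{A.4}$$

**Step 4: summing over rows.** Separating the cases $\tau_i=\bar w$ and $\tau_i>\bar w$ gives
$$\big(R_i(\tau_i)\wedge\bar\varepsilon\big)^2\le\min\big\{R_i(\bar w)^2,\ \bar\varepsilon R_i(\bar w)\big\}+\bar\varepsilon^2\mathrm e^{-4N\tau_i^2}.$$
Each index belongs to at most $\bar\delta/\bar w$ of the sets $J_i$, so $\sum_i\|u_{J_i}\|_2^2\le M^2\bar\delta/\bar w$. Lemma A.1(iii), applied to every column of $E'$, gives
$$\sum_i\|u_{F_i}\|_2^2=\sum_ju_j^2\,\#\{i:j\in F_i\}\le C\Big(\sum_i\mathrm e^{-4N\tau_i^2}+\frac{\bar\varepsilon^2}{\bar w^2}\Big).$$
Combining these three bounds with (A.2)–(A.4),
$$\|\xi\|_2^2\le C\sigma^2\Big(\delta(\delta\wedge\kappa\varepsilon)+\mathrm e^{-nw^2}\|u\|_1\varepsilon\delta+\frac{\varepsilon^2\delta}{w}+\frac{\varepsilon^4}{w^2}\Big). \tag{A.5}$$

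Now let $\delta\le1$, so that $\psi=\varepsilon+\delta(\delta\wedge\kappa\varepsilon)$. The first term in parentheses is at most $\psi$. We bound the others using (2.7).

- The fourth is at most $\varepsilon$, because $w^2\ge\varepsilon^3$.
- The third is at most $\kappa\varepsilon\delta$, because $w\ge\varepsilon/\kappa$. It is also at most $\delta^2+\varepsilon^4/w^2\le\delta^2+\varepsilon$. Hence it is at most $\psi$.
- For the second, suppose first that $w<\varepsilon$. Then $nw^2\ge L$ and $\mathrm e^{-L}\kappa\varepsilon\le\delta_0\wedge\kappa\varepsilon\le\delta\wedge\kappa\varepsilon$, so the term is at most $\psi$. If $w=\varepsilon$, then $\mathrm e^{-nw^2}=1/p$ and $\|u\|_1\le M\sqrt p$, so the term is at most $M\varepsilon$.

The total failure probability is at most $p^2\cdot p^{-6}+2p\cdot2p^{-6}\le2p^{-4}$. □

### A.3 Proof of Theorem 2.1

Since $T\varepsilon\to0$ as $\varepsilon\to0$, a large $C_1$ ensures that $\sqrt{n/N_t}\le6t$ for all $t\le T$, that $6aT\varepsilon\le M$, and that $\max(T,6)\le p$.

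Each iterate $u^{(t)}$ lies in both balls and is independent of the batches of round $t$. Hence Lemma A.3 applies conditionally to every column, round and population. We work on the intersection of these events.

Fix a population and a basis vector $e$, and let $\omega=\Omega e$. This vector also lies in both balls. We claim that
$$\|u^{(0)}-\omega\|_2^2\le C\psi. \tag{A.6}$$
If $\delta>1$ and $\kappa\varepsilon>1$, then $\psi\ge1$, and the claim follows from $\|u^{(0)}-\omega\|_2\le2M$.

Otherwise, let $\xi_t=\mathcal P_t(u^{(t)})-\Sigma u^{(t)}$. The point projected in (2.3) is
$$\omega+(I-\Sigma/M)(u^{(t)}-\omega)-\xi_t/M.$$
The matrix $I-\Sigma/M$ has spectral norm at most $\gamma=1-M^{-2}$. Projections are nonexpansive, so with $x_t=\Pi_1(\omega-\xi_t/M)$,
$$\|u^{(t-1)}-\omega\|_2\le\gamma\|u^{(t)}-\omega\|_2+\|x_t-\omega\|_2.$$

The variational inequality for $\Pi_1$ gives $\|x_t-\omega\|_2^2\le M^{-1}\langle\xi_t,\omega-x_t\rangle$. By the Cauchy–Schwarz and Hölder inequalities,
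$$\|x_t-\omega\|_2^2\le\min\big\{\|\xi_t\|_2^2,\ 2\kappa\|\xi_t\|_\infty\big\}\le Ct^2\psi.$$
The last step uses the first term when $\delta\le1$, and the second when $\delta>1\ge\kappa\varepsilon$. Therefore
$$\|u^{(0)}-\omega\|_2\le M\gamma^T+C\sqrt\psi\sum_{t\ge1}t\gamma^{t-1}.$$
Since $\gamma^T\le\varepsilon\le\sqrt\psi$, this proves (A.6).

Expanding (2.4) gives
$$B-\Omega=-(U-\Omega)^\top\Sigma(U-\Omega)-U^\top(\widehat\Sigma_0-\Sigma)U.$$
The entries of the first term are at most $C\psi$ in magnitude, by (A.6). Those of the second are at most $C\varepsilon$, by Lemma A.1(i) conditionally on $U$. Enlarging $C_1$, we get $\|B_d-B_c-\Delta^*\|_\infty\le\lambda_n$.

Soft-thresholding then gives $|\widehat\Delta_{ij}-\Delta^*_{ij}|\le|\Delta^*_{ij}|\wedge2\lambda_n$ for every entry, which implies all the assertions. The failure probability is at most $4Tp^{-3}+2p^{-4}\le1/p$. □

### A.4 Analysis of Model 2

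We use Le Cam's method. Weak edges at random positions appear in the lower bounds of [13], attached to one vertex, and of [4], in a bipartite block. Here a tree carries the effect of a whole bipartite block to one precision entry while keeping $|||\Omega|||_\infty$ under control.

**Lemma A.4.** *Let $b,h,D,g$ be positive integers, let $m=b^h$, and let $\rho>0$. Put*
$$K=(h+1)m+\frac{Dm}{g},\qquad\Lambda=g\log\Big(1+\frac{4g}{m}\big(\mathrm e^{4n\rho^2}-1\big)\Big).$$
*Suppose that*
$$g\le D\wedge m,\qquad D\rho\le\tfrac14,\qquad b+2+D\rho^q\le c_0,\qquad2\sqrt m\le\kappa, \tag{A.7}$$
$$K^2\le k,\qquad4K^3\mathrm e^\Lambda\le p. \tag{A.8}$$
*Then every estimator has entrywise error at least $16^{-h}Dg\rho^2/8$, with probability at least $1/4$, on some pair in $\mathcal G$.*

*Proof.* By symmetry, assume that $n_d=n$. All means are zero.

**Construction.** Let $W_0$ be the weighted adjacency matrix of a complete $b$-ary tree of depth $h$, with root $o$ and edge weights $1/(4\sqrt b)$. All other vertices are isolated.

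Among the $m$ leaves, choose $g$ disjoint groups of size $m'=\lfloor m/g\rfloor\ge m/(2g)$. Put $H=\lceil Dm'/2\rceil$, so that
$$\frac{Dm}{4g}\le H\le\frac{Dm}{g}.$$
The tree has at most $K\le p/2$ vertices. Outside it, choose $H$ disjoint pools of $Q=\lfloor p/(2H)\rfloor\ge p/(4H)$ vertices each.

For $t=1,\dots,H$, obtain $W_t$ from $W_{t-1}$ as follows. Choose a *hidden* vertex $y$ uniformly from pool $t$. Independently in each group, choose uniformly a leaf that has fewer than $D$ hidden neighbors. Call the resulting set of $g$ leaves $S$, and join $y$ to each of them with weight $\rho$.

Before any step, a group has received fewer than $Dm'/2$ hidden edges. More than half of its leaves are therefore available, and each leaf is chosen with probability at most $4g/m$.

We compare the null $\Sigma_c^*=\Sigma_d^*=I-W_0$ with the random alternative $\Sigma_c^*=I-W_0$, $\Sigma_d^*=I-W_H$.

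**Membership in $\mathcal G$.** Let $\phi$ equal $b^{-l/2}$ at tree depth $l$, and $m^{-1/2}$ outside the tree. At a tree vertex $i$, the parent contributes at most $\phi_i/4$ to $(W_t\phi)_i$. The children, or the hidden neighbors of a leaf, contribute at most another $\phi_i/4$. At a hidden vertex the total is $g\rho\phi_i\le\phi_i/4$.

Lemma A.2 therefore applies to every $W_t$. It gives (C-Eigen) and (C-MinInf-$\Sigma$), and it shows that a precision row indexed by a leaf has sum at most $2$.

The $q$th powers of the magnitudes in any covariance row sum to at most $b+2+D\rho^q\le c_0$. Finally, $\Delta^*$ is supported on the tree and the hidden vertices, so it has at most $K^2\le k$ nonzero entries.

**Separation.** The entry $[(I-W_H)^{-1}]_{oo}$ is the total weight of all closed walks at $o$. Consider the walks that descend to a leaf, visit a hidden vertex, move to a leaf and ascend to $o$. There are $Hg^2$ of them, each has weight $16^{-h}\rho^2/m$, and none occurs in $W_0$. All weights are nonnegative, so every alternative satisfies
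$$\Delta^*_{oo}\ge16^{-h}Hg^2\rho^2/m\ge16^{-h}Dg\rho^2/4. \tag{A.9}$$

**Indistinguishability.** Condition on the first $t-1$ steps, and put $\Sigma=I-W_{t-1}$ and $\Omega=\Sigma^{-1}$. A choice $(y,S)$ adds to $\Sigma$ the matrix
$$V=-\rho(\mathbf 1_Se_y^\top+e_y\mathbf 1_S^\top).$$
Its spectral norm is at most $1/4$, so $\Sigma+V\prec2\Sigma$. Let $\mathcal L_{y,S}$ be the likelihood ratio of $n$ observations with respect to $N_p(0,\Sigma)$. For two choices, Gaussian integration gives
$$\mathbb E[\mathcal L_{y,S}\mathcal L_{y',S'}]=\det(I-\Omega V\Omega V')^{-n/2}.$$

The vertices $y,y'$ are isolated in $W_{t-1}$. Put $\alpha=\rho\,\Omega^{1/2}\mathbf 1_S$ and $\alpha'=\rho\,\Omega^{1/2}\mathbf 1_{S'}$, which are orthogonal to $e_y$ and $e_{y'}$. Then $\Omega V\Omega V'$ is similar to
$$\mathbf 1\{y=y'\}\,\alpha\alpha'^\top+(\alpha^\top\alpha')\,e_ye_{y'}^\top.$$
Hence
$$\mathbb E[\mathcal L_{y,S}\mathcal L_{y',S'}]=\begin{cases}1,&y\ne y',\\(1-\rho^2\mathbf 1_S^\top\Omega\mathbf 1_{S'})^{-n},&y=y'.\end{cases} \tag{A.10}$$

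Fix $S'$, and let $z=\Omega\mathbf 1_{S'}$. The bound on leaf rows gives $0\le z_i\le2$ at every leaf, and $\sum_iz_i\le2g$. In particular $\rho^2\mathbf 1_S^\top z\le1/8$, so the second case of (A.10) is at most $\exp(2n\rho^2\sum_{i\in S}z_i)$.

By convexity, $\mathrm e^{2n\rho^2z_i}-1\le(z_i/2)(\mathrm e^{4n\rho^2}-1)$ at every leaf. Independence across groups and the arithmetic–geometric mean inequality give
$$\mathbb E_S\exp\Big(2n\rho^2\sum_{i\in S}z_i\Big)\le\prod_{\text{groups }G}\Big(1+\frac{2g}{m}\big(\mathrm e^{4n\rho^2}-1\big)\sum_{i\in G}z_i\Big)\le \mathrm e^\Lambda.$$

Two independent choices have $y=y'$ with probability $1/Q$. The mixture over step $t$ therefore has $\chi^2$ divergence at most $\mathrm e^\Lambda/Q$ from the law before that step. The total variation distance is at most $\frac12\sqrt{\mathrm e^\Lambda/Q}$, and this bound persists after averaging over the earlier steps.

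By the triangle inequality, the total variation distance between the null and the full mixture is at most
$$\frac H2\sqrt{\mathrm e^\Lambda/Q}\le\sqrt{H^3\mathrm e^\Lambda/p}\le\tfrac12.$$
The sample from population $c$ has the same law under both hypotheses. Thus every test has an error probability of at least $1/4$ under one of them. Apply this to the test that compares $\widetilde\Delta_{oo}$ with half of the last bound in (A.9). □

### A.5 Proof of Theorem 2.3

It suffices to prove a lower bound for each of the two terms of $\psi$. Constants here depend only on $\nu$ and $A$, and $n$ is large.

**The first term.** Assume that $n_d=n$, and let $\Sigma_c^*=I$. Compare $\Sigma_d^*=I$ with $\Sigma_d^*=I-\rho(e_1e_y^\top+e_ye_1^\top)$, where $\rho=\varepsilon/2$ and $y$ is uniform on $\{2,\dots,p\}$.

These pairs belong to $\mathcal G$ whenever $c_0,\kappa\ge2$ and $k\ge4$. Under the alternative, $\|\Delta^*\|_\infty\ge\rho$. The computation in (A.10) bounds the $\chi^2$ divergence by $\mathrm e^{2n\rho^2}/(p-1)=\sqrt p/(p-1)\le1$. The testing argument above gives the lower bound $\varepsilon/4$.

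**The second term.** For a small constant $\theta\in(0,1)$, set
$$h=\lceil2/\nu\rceil,\qquad m_0=\frac{\kappa^2}{4}\wedge n^{5/4},\qquad b=\lfloor m_0^{1/h}\rfloor,\qquad m=b^h,$$
$$\rho=\theta w,\qquad D=\Big\lfloor\frac{\delta\wedge1}{4w}\Big\rfloor,\qquad g_0=D\wedge\frac{\kappa\varepsilon}{w},\qquad g=\lfloor g_0\rfloor\wedge m.$$
Since $\delta/w\ge c_0$, (2.7) gives $1\le D\le\sqrt n$ and $1\le g_0\le4m_0$. Also $2^{-h}m_0\le m\le m_0$, so $g\asymp g_0$.

We have $b+2\le n^{5\nu/8}+2\le c_0/2$ and $D\rho^q\le c_0/4$, so (A.7) holds. Moreover,
$$Dg\rho^2\ge c\,\theta^2(Dw)(g_0w)\ge c'\theta^2(\delta\wedge1)(\delta\wedge\kappa\varepsilon\wedge1).$$
It remains to verify (A.8).

Since $g_0\ge D\wedge\kappa\ge D\wedge\sqrt m$, we have $K\le C(m+D\sqrt m)\le Cn^{5/4}$. Hence $K^2\le k$ and $K^3\le Cp^{15/16}$. It is therefore enough to show that $\Lambda\le(\log p)/20$.

Put $x=nw^2\in[1,\log p]$. We use two bounds:
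$$\Lambda\le16\theta^2gx,\qquad\Lambda\le16\theta^2\mathrm e^{4\theta^2x}\,\frac{n(gw)^2}{m}. \tag{A.11}$$
The first follows from $g\le m$ and $1+4(\mathrm e^y-1)\le \mathrm e^{4y}$. The second follows from $\log(1+y)\le y$ and $\mathrm e^y-1\le y\mathrm e^y$. There are three cases.

1. Suppose that $w\le2\varepsilon/\kappa$. Then $gx\le n\kappa\varepsilon w\le2\log p$, and the first bound gives $\Lambda\le32\theta^2\log p$.

2. Suppose that $m_0=n^{5/4}$. Since $gw\le1$, the second bound gives $\Lambda\le C\theta^2p^{4\theta^2}n^{-1/4}$. This is at most $C\theta^2$ if $16A\theta^2\le1$.

3. Suppose that $w>2\varepsilon/\kappa$ and $m_0=\kappa^2/4$. Since $n\varepsilon^3\le1$, (2.6) gives $x\le L+x/4+1$, and so $x\le3L$. Using $\delta\le\sqrt x\,\delta_0$,
$$gw\le\delta\wedge\kappa\varepsilon\le\sqrt x\,(\delta_0\wedge\kappa\varepsilon)\le4\sqrt x\,\kappa\varepsilon\,\mathrm e^{-L}.$$
The second bound now gives $\Lambda\le C\theta^2L\,\mathrm e^{(12\theta^2-2)L}\log p$. This is at most $C\theta^2\log p$ if $12\theta^2\le1$.

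A small enough $\theta$ works in all three cases, and Lemma A.4 gives the required bound.

Finally, fix $q<1/2$ and take $\nu=(1-2q)/8$. If $2\le c_0<n^\nu$, then (2.9) gives $\psi\le2\varepsilon$ for large $n$, so the bound for the first term suffices. □

### A.6 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Let $o$ be the hub. For small $\varepsilon$ we have $m\varepsilon\le1/4$, so Lemma A.2 applies with $\phi_o=1$ and $\phi_i=m^{-1/2}$ elsewhere. The pair belongs to $\mathcal G$ with $M=2$, $q=0$, $c_0=m+1$, $\kappa=2\sqrt m$ and $k=(m+1)^2$. Since $\kappa c_0\varepsilon\le4$, Corollary 2.2 proves the assertion for DIFFOPS.

The Schur complement formula gives
$$\Delta^*_{oo}=\Big(1-\frac1{16(1-(m-1)\varepsilon)}\Big)^{-1}-1\ge\frac1{15}+\frac{(m-1)\varepsilon}{16}.$$

On the stated event, $S_v(\widehat\Sigma_c)$ is diagonal. In $S_v(\widehat\Sigma_d)$, the only off-diagonal entries that can survive are the hub edges, and their magnitudes are at most $1/(4\sqrt m)$. The diagonal entries of both matrices lie in $[1-2v,1]$.

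The $(o,o)$ entry of the proxy in (2.1) is therefore at most
$$\Big(1-2v-\frac1{16(1-2v)}\Big)^{-1}-1\le\frac1{15}+Cv.$$
Soft-thresholding preserves this positive upper bound. The error of DIFFEE is thus at least $(m-1)\varepsilon/16-Ca'\varepsilon$, which exceeds $\varepsilon^{1/3}/20$ for small $\varepsilon$. □

*Proof of Proposition 3.2.* Apply Lemma A.4 with
$$b=\lfloor c_0\rfloor-3,\qquad h=\Big\lceil\frac{\log n}{\log b}\Big\rceil,\qquad D=g=\lfloor n^{q/2}\rfloor,\qquad\rho=\frac1{4\sqrt n}.$$
Then $n\le m\le bn$, $D\rho^q\le1$, $K=O(n\log n)$ and $\Lambda\le4(\mathrm e^{1/4}-1)g^2/m\le2$. Conditions (A.7) and (A.8) hold for large $n$. The claim follows from $Dg\rho^2\ge n^{q-1}/64$ and $16^{-h}\ge n^{-3/\log(c_0-4)}/16$. □
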